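# A Short Proof that Robust POMDPs and Partially Observable Stochastic Games Are Equivalent under $\omega$-regular Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust POMDP (RPOMDP) is a POMDP in which an adversary picks the transition probabilities from given uncertainty sets. Latha, Reji, Akshay, Žikelić and Krishna showed that $(s,a)$-rectangular polytopic RPOMDPs and alternating-control partially observable stochastic games reduce to each other under $\omega$-regular objectives. Their reductions take linear time and preserve the value as well as sure, almost-sure, limit-sure and quantitative winning. We give a short, self-contained proof of this theorem. Its only lemma says that all these properties depend on the next-state distributions alone. With it, a game is already an RPOMDP on the same states, with the same observations and objective. Conversely, the plays of an RPOMDP are already the state sequences of a game. The proof applies to every Borel objective on state sequences.

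## 1 Introduction

In a partially observable Markov decision process (POMDP), an agent controls a stochastic system whose state it sees only in part. If the transition probabilities are estimates, it is natural to let an adversarial environment choose them from *uncertainty sets*. This gives robust MDPs (RMDPs) [6, 9] and robust POMDPs (RPOMDPs) [10, 3]. Requirements such as reachability and safety are then expressed as $\omega$-regular objectives.

Latha et al. [7] proved that solving RPOMDPs with these objectives is equivalent to solving alternating-control partially observable stochastic games (ac-POSGs). Their proof uses three constructions, because the passage from games to RPOMDPs goes through an intermediate "pre-min-transformed" game. Each construction has its own maps on plays, observation histories and strategies, its own induction on cylinder sets, and its own argument for sure winning. Together these take more than thirty lemmas.

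**Our Contributions.** We reprove the equivalence [7, Theorems 3.1 and 3.4] from one observation: no strategy in either model reads past actions, so actions can be summed out once, before any reduction is defined (Lemma 3.1). This treats probabilities and sure winning together. Both directions then follow by comparing one-step formulas.

1. **From RPOMDPs to games.** One step of an RPOMDP has a probability with two factors. These are the probabilities of two consecutive moves of a game (Theorem 3.2).
2. **From games to RPOMDPs.** We replace the min-player's options by their convex hull and keep the states, the max-player's actions, the observations and the objective. The next-state distributions are then the same (Theorem 3.3).

**Related Work.** The game in our first reduction is due to Chatterjee et al. [5] for RMDPs, and we use it in the form given in [7]. Game semantics for RPOMDPs were developed by Bovy et al. [3]. Under full observation, reductions from games to RMDPs appear in [2, 11]. The RPOMDP in our second reduction is the end product of the two steps of [7], up to state names, a dummy action and copied observations. Our contribution is thus the proof rather than the models it produces.

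The closest work is a sequel to [7] on reward objectives [8]. It already passes from games to RPOMDPs in one step, and it compares strategies through the sets of payoff laws that the opponent can induce. Our criterion $(*)$ below is a variant of that comparison, with the quantifiers of alternating trace containment [1]. The argument in [8] uses a law-preservation lemma for each direction. Its backward construction copies every max-state once per min-action, adds a dummy action and a turn bit, and rests on bijections between plays and between max-strategies. Our backward direction needs none of these, and one lemma serves both directions. The statements of [8] also leave out two parts of the theorem. Copying states does not give linear size, and the law of a payoff does not decide sure winning.

## 2 Models and Preliminaries

We use the models of [7]. We write $\Delta(X)$ for the set of distributions on a finite set $X$, and $X^+$ for the nonempty finite words over $X$. Functions on states are applied to words letter by letter. *Player 1* is the agent or the max-player, and *player 2* is the environment or the min-player.

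**RPOMDPs.** An RPOMDP $\mathcal M=(S,A,P,Z_1,Z_2,s_0)$ has finite nonempty sets $S$ of states and $A$ of actions, an initial state $s_0$, and an observation function $Z_i:S\to O_i$ for each player. Each pair $(s,a)$ has a polytope $P(s,a)=\operatorname{conv}V_{s,a}$, given by an explicit nonempty finite list $V_{s,a}\subseteq\Delta(S)$. As in [7, Appendix D], a list may contain redundant points. The uncertainty set is $(s,a)$-rectangular, that is, it is the product of these polytopes.

**Semantics of RPOMDPs.** An agent strategy is a map $\sigma:O_1^+\to\Delta(A)$. The environment sees its observation history $w\in O_2^+$ and the current action $a$, and picks an element of the uncertainty set. At state $s$ only the $(s,a)$-component is used, and the components can be chosen independently. An environment strategy is therefore an arbitrary function $\pi$ with $\pi(w,s,a)\in P(s,a)$. We define strategies on all arguments; their values at arguments that never occur are irrelevant.

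A *play* is a sequence $s_0a_0s_1a_1\cdots$. Suppose the states visited so far form the word $h$, ending in $s$. Then the next action and state are $a$ and $s'$ with probability

$$q(h;a,s')=\sigma(Z_1h)(a)\cdot\pi(Z_2h,s,a)(s').\tag{1}$$

Products of these numbers give the probabilities of finite prefixes, and hence a measure on plays. A play is *supported* if all its finite prefixes have positive probability.

**$\omega$-regular Objectives.** An *objective* is a Borel set $W\subseteq S^\omega$. A play *wins* if its state sequence lies in $W$. As in [7], an $\omega$-regular objective is given by priorities $p:S\to\mathbb N$, and a play wins if the least priority seen infinitely often is even. Reachability, safety, Büchi and co-Büchi objectives can also be given by a set of states.

**Problem.** Let $\mathrm{Val}^\sigma$ be the infimum of the winning probability of $\sigma$ over all strategies of player 2, and let $\mathrm{Val}=\sup_\sigma \mathrm{Val}^\sigma$. There are four analysis problems.

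- *Sure:* does some $\sigma$ make every supported play win, against every strategy of player 2?
- *Almost-sure:* is $\mathrm{Val}^\sigma=1$ for some $\sigma$?
- *Limit-sure:* is $\mathrm{Val}=1$?
- *Quantitative:* is $\mathrm{Val}\ge r$, for a given threshold $r$?

Two models with objectives are *equivalent* if they have the same value and the same answers to all four problems.

The *outcome* of a strategy pair consists of its winning probability and the truth value of "every supported play wins". Let $\mathrm{Out}(\sigma)$ be the set of outcomes of $\sigma$ against all strategies of player 2. The following condition implies equivalence:

> $(*)$ For every player-1 strategy $\sigma$ in either model, the other model has a player-1 strategy $\sigma'$ with $\mathrm{Out}(\sigma')\subseteq\mathrm{Out}(\sigma)$.

Indeed, the inclusion gives $\mathrm{Val}^{\sigma'}\ge\mathrm{Val}^{\sigma}$, and it makes $\sigma'$ sure winning whenever $\sigma$ is.

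## 3 Equivalence of RPOMDPs and Partially Observable Stochastic Games

We define the games, prove the lemma, and then give the two reductions.

**Partially Observable Stochastic Games.** An ac-POSG $\mathcal G$ has a finite state set $S=S_{\max}\uplus S_{\min}$, an initial state $s_0\in S_{\max}$, and observation functions $Z_1,Z_2$ on $S$. The max-player has a finite nonempty action set $A$. At $t\in S_{\min}$ the min-player has a finite nonempty set $B(t)$ of actions, called *effective* in [7]. Action $c$ at state $s$ yields a distribution $\delta(s,c)$ on the states of the other player.

A max-strategy is a map $\sigma:O_1^+\to\Delta(A)$. A min-strategy is a *factored prescription* [7]: it gives a distribution $\lambda(w,t)\in\Delta(B(t))$ for each $w\in O_2^+$ and each min-state $t$. Formula (1) is replaced by

$$q(h;c,s')=\begin{cases}\sigma(Z_1h)(c)\cdot\delta(s,c)(s')& s\in S_{\max},\\ \lambda(Z_2h,s)(c)\cdot\delta(s,c)(s')& s\in S_{\min}.\end{cases}$$

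The remaining definitions of Section 2 apply unchanged.

**Kernels.** In either model, the *kernel* of a strategy pair is its next-state distribution $K(h)(s')=\sum_c q(h;c,s')$.

**Lemma 3.1 (Summing out actions).** *Fix a strategy pair with kernel $K$ and a sequence of states $s_0s_1\cdots$ from the initial state. Put $k_i=K(s_0\cdots s_i)(s_{i+1})$. The state sequence of a random play begins with $s_0\cdots s_n$ with probability $k_0\cdots k_{n-1}$. Moreover, $s_0s_1\cdots$ is the state sequence of a supported play if and only if every $k_i$ is positive. In particular, the kernel determines the outcome.*

*Proof.* The prefix $s_0c_0\cdots c_{n-1}s_n$ has probability $\prod_{i<n}q(s_0\cdots s_i;c_i,s_{i+1})$, and $c_i$ occurs only in the $i$-th factor. Summing over all the $c_i$ therefore gives $\prod_{i<n}k_i$. For the same reason, some choice of $c_0,c_1,\dots$ makes all factors positive exactly when each factor can be made positive separately, that is, when every $k_i>0$. Finally, the probabilities of prefixes determine the law of the state sequence. ∎

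For a min-state $t$ and a min-strategy $\lambda$, put

$$C(t)=\operatorname{conv}\{\delta(t,b):b\in B(t)\},\qquad \tau(w,t)=\sum_{b\in B(t)}\lambda(w,t)(b)\,\delta(t,b).$$

The kernel of a game, at a word $h$ ending in $s$, is then

$$K(h)=\begin{cases}\sum_a\sigma(Z_1h)(a)\,\delta(s,a)& s\in S_{\max},\\ \tau(Z_2h,s)& s\in S_{\min}.\end{cases}\tag{2}$$

As $\lambda$ varies, $\tau$ ranges over all functions with $\tau(w,t)\in C(t)$. By Lemma 3.1, we may regard these functions $\tau$ as the min-strategies.

### 3.1 Reduction from RPOMDPs to ac-POSGs

Following [5, 7], we record the agent's action in the state and let the min-player move next.

**POSG Construction.** Given an RPOMDP $\mathcal M$, the game $\mathfrak G(\mathcal M)$ has max-states $S$, min-states $S\times A$, max-actions $A$ and initial state $s_0$. We set

$$\delta(s,a)=\mathrm{Dirac}((s,a)),\qquad B((s,a))=V_{s,a},\qquad \delta((s,a),v)=v.$$

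The state $(s,a)$ inherits both observations of $s$. Each list $V_{s,a}$ is copied once, so the construction takes linear time.

**POSG Objectives.** Every state sequence that can occur has the form $s_0,(s_0,a_0),s_1,(s_1,a_1),\dots$. We identify it with the play $s_0a_0s_1a_1\cdots$ of $\mathcal M$, and put it in $W'$ if that play wins for $W$. If $W$ is given by priorities or by a set of states, then $W'$ is given in the same way, by treating $(s,a)$ like $s$.

**Theorem 3.2.** *For every RPOMDP $\mathcal M$ and objective $W$, the pairs $(\mathcal M,W)$ and $(\mathfrak G(\mathcal M),W')$ are equivalent.*

*Proof.* When player $i$ would have observed $w=o_0\cdots o_n$ in $\mathcal M$, it moves in the game after observing $d_i(w)$, where

$$d_1(w)=o_0o_0\cdots o_{n-1}o_{n-1}o_n,\qquad d_2(w)=o_0o_0\cdots o_no_n.$$

Given strategies $\sigma'$ and $\tau$ in the game, define

$$\sigma(w)=\sigma'(d_1(w)),\qquad \pi(w,s,a)=\tau(d_2(w),(s,a)).$$

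Both $d_i$ are injective and $C((s,a))=P(s,a)$. Hence $\sigma'\mapsto\sigma$ and $\tau\mapsto\pi$ map onto the strategy sets of $\mathcal M$.

Let $h=s_0\cdots s_n$. By (2), the moves $s_n\to(s_n,a_n)\to s_{n+1}$ have probabilities $\sigma(Z_1h)(a_n)$ and $\pi(Z_2h,s_n,a_n)(s_{n+1})$. These are the two factors of (1). By Lemma 3.1, the state sequence of the game is thus distributed as the play of $\mathcal M$, and the state sequences of its supported plays are the supported plays of $\mathcal M$. So $(\sigma',\tau)$ and $(\sigma,\pi)$ have the same outcome. Letting $\tau$ vary gives $\mathrm{Out}(\sigma')=\mathrm{Out}(\sigma)$, and $(*)$ follows. ∎

### 3.2 Reduction from ac-POSGs to RPOMDPs

**Key Idea.** We keep each min-state as a state of the RPOMDP and ignore the agent's action there. The environment then makes its choice after receiving the min-player's observations. One point needs care: the environment also sees the ignored action, which could reveal what the agent has observed. The agent prevents this by always playing the same action on these turns.

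**RPOMDP Construction.** Given an ac-POSG $\mathcal G$, the RPOMDP $\mathfrak R(\mathcal G)$ has the same $S$, $A$, $Z_1$, $Z_2$ and $s_0$, and the polytopes

$$P(s,a)=\begin{cases}\{\delta(s,a)\}& s\in S_{\max},\\ C(s)& s\in S_{\min}.\end{cases}$$

The objective is unchanged.

**Size and Memory.** The construction takes linear time if the list for $C(s)$ is stored once for all actions. Appendix A shows that both reductions are also linear in the abbreviated input format of [7], without shared lists, and that they preserve finite memory.

**Theorem 3.3.** *For every ac-POSG $\mathcal G$ and objective $W$, the pairs $(\mathcal G,W)$ and $(\mathfrak R(\mathcal G),W)$ are equivalent.*

*Proof.* In both models, a word $h$ of visited states ends in a min-state exactly when its length is even. By (1), the kernel of $\mathfrak R=\mathfrak R(\mathcal G)$ is

$$K(h)=\sum_a\sigma(Z_1h)(a)\,\pi(Z_2h,s,a).\tag{3}$$

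At a max-state we must have $\pi(w,s,a)=\delta(s,a)$, so (3) agrees with (2) there. It remains to match the kernels at min-states $t$ and apply Lemma 3.1.

Let $\sigma$ be an agent strategy, and use it as a max-strategy. Given $\tau$, set $\pi(w,t,a)=\tau(w,t)$ for all $a$. Then (3) equals $\tau(Z_2h,t)$, as in (2). Hence $\mathrm{Out}_{\mathcal G}(\sigma)\subseteq\mathrm{Out}_{\mathfrak R}(\sigma)$.

Conversely, let $\sigma$ be a max-strategy and fix $a^*\in A$. Let $\sigma^\circ$ follow $\sigma$ on words of odd length and play $a^*$ on words of even length. Given $\pi$, set $\tau(w,t)=\pi(w,t,a^*)$. Then (3), for the pair $(\sigma^\circ,\pi)$, again equals $\tau(Z_2h,t)$. Hence $\mathrm{Out}_{\mathfrak R}(\sigma^\circ)\subseteq\mathrm{Out}_{\mathcal G}(\sigma)$, and $(*)$ holds. ∎

Theorems 3.2 and 3.3 together give the main result of [7].

**Theorem 3.4.** *Under $\omega$-regular objectives, each of the sure, almost-sure, limit-sure and quantitative problems for $(s,a)$-rectangular polytopic RPOMDPs reduces in linear time to the same problem for ac-POSGs, and conversely. Both reductions preserve the value, and they preserve the classes of reachability, safety, Büchi, co-Büchi and parity objectives.*

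**Complexity Results.** If $Z_2$ is injective, a prescription is just an *ordinary* strategy in the sense of [4], with one action distribution per observation history. Since $\mathfrak R$ keeps the observation functions, it sends such games to one-sided RPOMDPs, and perfect-information games to RMDPs. Lower bounds for these alternating games therefore transfer directly.

To apply upper bounds stated for ordinary strategies, [7] compiles prescriptions away in a separate step. That step is not part of Theorem 3.4, but Lemma 3.1 also gives its consequence for RPOMDPs.

**Proposition 3.5 (Proof in Appendix B).** *From an RPOMDP with an $\omega$-regular objective, one can compute in polynomial time an equivalent ac-POSG in which both players use ordinary strategies.*

We claim no converse for ordinary games in which the min-player has partial observation. There, allowing prescriptions can lower the value [7, Example 2].

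**Concluding Remarks.** The equivalence rests on three features of the models. Strategies do not read past actions, so only kernels matter. Rectangularity and prescriptions both let player 2 choose a point of a polytope separately at each state. Alternation tells player 1 whose turn it is. No property of $\omega$-regular sets is needed, apart from the fact that repeating every priority twice preserves the parity condition.

# Appendix

## A Size and Memory Preservation

**Omitted actions.** In [7], a description may omit a state–action pair, which then leads to an absorbing outcome that is losing for its owner. Omitted min-actions are already excluded by the sets $B(t)$. A play that uses an omitted pair of player 1 is lost. Our theorems apply to the completed models, and we check here that the completion need not be written out.

Suppose a pair $(s,a)$ of player 1 is omitted from the input. Every play of the output model that uses this pair is also lost. We can therefore omit it from the output, together with the min-state $(s,a)$ in the case of $\mathfrak G(\mathcal M)$, without changing any outcome.

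In $\mathfrak R(\mathcal G)$ we can also omit all pairs $(t,a)$ with $t\in S_{\min}$ and $a\ne a^*$. The process is unchanged until such a pair is used, and from then on the play is lost. So no agent strategy gains value or becomes sure winning. The strategies $\sigma^\circ$ never use these pairs, so they keep their outcomes. By the proof of Theorem 3.3, the resulting RPOMDP is still equivalent to $\mathcal G$.

Both constructions now copy each listed distribution once, with constant overhead per state and per listed pair. They therefore run in linear time.

**Memory.** Our strategy translations do only three things: they double letters or undo the doubling, change outputs pointwise, and consult the parity of the length of a word. All three preserve finite memory. They also preserve memorylessness, meaning dependence on the last observation only, except that $\sigma^\circ$ uses one bit for the parity. To remove this exception, include the owner of the current state in the agent's observation, as in [8]. The length of the history already determines the owner, so the agent learns nothing new.

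## B Ordinary Min-Strategies

*Proof of Proposition 3.5.* We use the idea of [7, Appendix A]: the min-player announces the components of its choice one at a time.

Let $k=|S\times A|$, and fix a bijection $\iota:S\times A\to\{1,3,\dots,2k-1\}$. By repeating entries, assume that all lists have the same length, say $V_{s,a}=(v^1_{s,a},\dots,v^m_{s,a})$. The max-actions are $A$ and the min-actions are $1,\dots,m$.

The game starts at $s_0$. It has the max-states $S$ and further states $(s,a,i,x)$, where $1\le i<2k$ and $x\in S$. Such a state belongs to the min-player if $i$ is odd and to the max-player otherwise. It inherits the observations and priority of $s$.

Action $a$ at $s$ leads to $(s,a,1,s)$. From $(s,a,i,x)$ the game moves to $(s,a,i+1,y)$ if $i<2k-1$, and to $y$ if $i=2k-1$. Here $y$ is drawn from $v^j_{s,a}$ if $i=\iota(s,a)$ and the min-player plays $j$. For all other $i$ we put $y=x$, whatever action is played. This game is alternating and can be built in polynomial time.

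The states of a round of $2k$ moves are determined by its first state $s$, its first action $a$ and its last state $s'$. We can therefore identify state sequences with plays of $\mathcal M$, and this respects the objective. A player who would have observed $w=o_0\cdots o_n$ in $\mathcal M$ has observed

$$e_i(w)=o_0^{2k}\cdots o_{n-1}^{2k}\,o_n^{\,i+1}$$

after $i<2k$ moves of the current round. Given ordinary strategies $\sigma'$ and $\lambda$, define

$$\sigma(w)=\sigma'(e_0(w)),\qquad \pi(w,s,a)=\sum_{j}\lambda\big(e_{\iota(s,a)}(w)\big)(j)\;v^j_{s,a}.$$

The maps $(w,i)\mapsto e_i(w)$ and $\iota$ are injective, so every $\sigma$ and every $\pi$ arises in this way. Within a round, the kernel factors at positions $0$ and $\iota(s,a)$ are the two factors of (1), and all others equal $1$. As in Theorem 3.2, Lemma 3.1 gives $\mathrm{Out}(\sigma')=\mathrm{Out}(\sigma)$, and $(*)$ follows. ∎
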